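# Generalized Assignment with Small Groups: The Optimal Ratio Is 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Group GAP, items with bin-dependent profits are packed into $m$ unit bins. The items come in groups, and a group pays only if all of its items are packed. The best published ratio is $\frac16$, for groups of total size at most $\frac m2$. For all-or-nothing GAP (AGAP), where a bin may hold only one item of each group, it is $\frac1{19}-\varepsilon$.

We show that for small groups the optimal ratio in both problems is $\frac14$. We give randomized $(\frac14-\varepsilon)$-approximations for Group GAP with groups of bounded total size, and for AGAP with groups of at most $\frac m2$ items and total size at most $\delta(\varepsilon)m$. Under the Small-Set Expansion Hypothesis, neither problem has a $(\frac14+\varepsilon)$-approximation, even when groups have constantly many items. We also prove that Group GAP has a constant-factor approximation for group sizes up to $\frac{2m}3$. Beyond this bound none exists unless $\mathsf P=\mathsf{NP}$, so this settles a question of Kulik, Sarpatwar, Schieber and Shachnai.

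## 1 Introduction

Many allocation problems involve requests that are worthless unless served in full. A video earns revenue only if all its segments are stored, and an advertising campaign pays only if all its ads are aired. The revenue also depends on where each part is placed. Two variants of the *generalized assignment problem* (GAP) model this situation.

An instance of **Group GAP** has $m$ bins of unit capacity and a set of items partitioned into groups $G_1,\dots,G_L$. Item $i$ has size $s_i\in(0,1]$, and profit $p_{i,j}\ge0$ in bin $j$. A solution selects some groups and packs all of their items within the bin capacities. The goal is to maximize the total profit.

In **AGAP**, no bin may hold two items of the same group. As in [1], we assume throughout that groups in AGAP have at most $\frac m2$ items.

All numbers are rational. We write $s(X)=\sum_{i\in X}s_i$ and $p_j(X)=\sum_{i\in X}p_{i,j}$, and call $s(G)$ the *size* of group $G$. The optimum is denoted by OPT. Ratios of randomized algorithms refer to expected profit.

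### 1.1 Prior Work

GAP has a $(1-e^{-1})$-approximation based on the configuration LP [5]. Much less is known once groups are present. Adany et al. [1] introduced AGAP. They gave a $(\frac1{19}-\varepsilon)$-approximation, and a randomized approximation scheme for fixed $m$.

Chen and Zhang [3] studied Group GAP with bin-independent profits and group sizes at most $\delta m$. Assuming $\mathsf P\ne\mathsf{NP}$, they excluded ratios above $\frac12$ for $\delta>\frac13$, and all constant ratios for $\delta>\frac23$.

Kulik, Sarpatwar, Schieber and Shachnai [10] obtained a $\frac16$-approximation for Group GAP with $\delta=\frac12$. Their algorithm selects groups that use half of the total capacity, and reserves the other half for completing the packing. They asked where in $[\frac12,\frac23]$ constant ratios cease to exist, and whether reserving capacity can improve the ratio for AGAP.

### 1.2 Contribution and Techniques

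Our main result is the optimal ratio for small groups in both problems (Theorems 4 and 10). We also answer the two questions above (Theorems 12 and 14). In the table, $C\ge2$ is any constant. The last column assumes the Small-Set Expansion Hypothesis and $\mathsf{NP}\not\subseteq\mathsf{BPP}$.

| Problem | Group size | Earlier ratio | New ratio | Hard above |
|---|---|---|---|---|
| Group GAP | $\le\min\{C,\frac{2m}3\}$ | $\frac16$ (if $\le\frac m2$) | $\frac14-\varepsilon$ | $\frac14$ |
| Group GAP | $\le\frac{2m}3$ | none | $0.109$ | $\frac14$ |
| AGAP | $\le\delta(\varepsilon)m$ | $\frac1{19}-\varepsilon$ | $\frac14-\varepsilon$ | $\frac14$ |
| AGAP | any | $\frac1{19}-\varepsilon$ | $\frac19$ | $\frac14$ |

The constant $\frac14$ has a simple source. Suppose each group has one worthless item of size $1$ and many tiny items, each profitable in one bin. Selecting $am$ groups blocks $am$ bins. Unless the tiny items are concentrated in the other bins, the profit is proportional to $a(1-a)\le\frac14$. We show that such concentration is hard to find, even when it is almost perfect in the optimum. Thus reserving half the capacity, as in [10], is the right choice in the worst case.

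The algorithm solves an LP over placements of whole groups, and selects each group with half its LP probability. Each bin then reserves a random amount of capacity for items rejected elsewhere. The amount is drawn from the bin's own LP solution. With this choice, the profit earned next to the reservations pays for the profit lost to overflow.

The analysis builds on the *deletion sensitivities* that Goemans and Pan [6] introduced for knapsack contention resolution. The hardness proof uses tuples of vertices, an idea of Raghavendra and Steurer [12]. Related hardness results for bipartite expansion and bicliques appear in [9, 11].

## 2 Approximation Algorithm

### 2.1 Basic Definitions and Tools

A *plan* for a group $G$ is a tuple $P=(P_1,\dots,P_m)$ of disjoint subsets of $G$, called *bundles*, with $s(P_j)\le1$ for all $j$. Every item of $G$ larger than $\frac12$ must belong to a bundle. In AGAP we also require $|P_j|\le1$. We write $G(P)$ for the group of $P$, and $p(P)=\sum_jp_j(P_j)$.

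A *price function* is a map $\pi:[0,1]\to\mathbb R_{\ge0}$ with $\pi(a)+\pi(b)\le\pi(a+b)$ whenever $a+b\le1$. Such a map is nondecreasing and has $\pi(0)=0$. Up to scaling, these are the superadditive dual feasible functions of bin packing (see [4]).

A *fractional solution* is an explicit list of plans with weights $y_P\ge0$ such that

$$\sum_{P:\,G(P)=G}y_P\le1\quad\text{for every group }G,\tag{1}$$

$$\sum_Py_P\,s(G(P))\le m,\tag{2}$$

$$\sum_Py_P\,\pi(s(P_j))\le\pi(1)\quad\text{for every bin }j\text{ and price function }\pi.\tag{3}$$

Its value is $\operatorname{val}(y)=\sum_Py_P\,p(P)$. The next result is proved in Section 3.

**Theorem 1.** *Fix $\varepsilon,C>0$. For AGAP, and for Group GAP with group sizes at most $C$, a fractional solution of value at least $(1-\varepsilon)\mathrm{OPT}$ can be found in polynomial time.*

Our main tool is proved in Sections 4 and 5.

**Theorem 2 (Rounding with reserved capacity).** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le\frac14$ and $\delta=c\varepsilon^4$. Consider an instance of Group GAP or AGAP with group sizes at most $\delta m$. Any fractional solution $y$ can be converted in randomized polynomial time into a feasible solution of expected profit at least $(\frac14-2\varepsilon)\operatorname{val}(y)$.*

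We use the rounding of Shmoys and Tardos in the following form. It is obtained by decomposing their fractional matching into integral matchings.

**Lemma 3 ([13]).** *Let $x\ge0$ satisfy $\sum_jx_{i,j}\le1$ for all $i$. In polynomial time, $x$ can be written as a convex combination of partial assignments of items to bins. In each of them, deleting at most one item from bin $j$ leaves load at most $\sum_is_ix_{i,j}$.*

### 2.2 The Algorithm

The algorithm computes a fractional solution by Theorem 1 and rounds it by Theorem 2.

**Theorem 4.** *For all fixed $\varepsilon,C>0$ there is a randomized polynomial-time $(\frac14-\varepsilon)$-approximation for*

*(a) Group GAP with group sizes at most $\min\{C,\frac{2m}3\}$;*

*(b) AGAP with group sizes at most $\delta m$, where $\delta=\Theta(\varepsilon^4)$.*

**Proof.** Apply Theorems 1 and 2 with $\varepsilon/3$ in place of $\varepsilon$. This gives (b), and it gives (a) when $m\ge C/\delta$. In the remaining case $m$ is bounded by a constant, and Lemma 16 in the Appendix applies. ∎

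## 3 Solving the Relaxation

Let $A\subseteq(0,1]$ be a finite set of sizes. A *pattern* is a vector $n\in\mathbb Z_{\ge0}^A$ with $\sum_aa\,n_a\le1$. Let $Q$ be the convex hull of the patterns. It is down-closed, and every $u\in Q$ satisfies

$$\sum_au_a\pi(a)\le\pi(1)\quad\text{for every price function }\pi.\tag{4}$$

**Lemma 5.** *Consider a bounded LP that maximizes a linear function of $z\ge0$, subject to $Mz\le d$ and $u_j(z)\in Q$ for all $j$. Here $M$, $d\ge0$ and the nonnegative linear maps $u_j$ are given explicitly. A $(1-\varepsilon)$-approximate solution can be found in polynomial time.*

**Proof.** This is the standard approximate separation argument [5, 8]. Express $u_j(z)\in Q$ by $u_j(z)\le\sum_nw_{j,n}n$ and $\sum_nw_{j,n}\le1$, with $w\ge0$. The dual minimizes $d\cdot\gamma+\sum_j\beta_j$ over nonnegative $(\alpha,\beta,\gamma)$. It has polynomially many constraints on $(\alpha,\gamma)$, and the constraints $\beta_j\ge\alpha_j\cdot n$ for all patterns $n$.

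Separate the latter with the FPTAS for unbounded knapsack [7]. A point accepted by this oracle becomes feasible when $\beta$ is divided by $1-\varepsilon$, so its value is at least $1-\varepsilon$ times the optimum. It therefore suffices to solve the primal on the patterns generated by the ellipsoid method. ∎

**Proof of Theorem 1.** *AGAP.* Maximize $\sum p_{i,j}x_{i,j}$ subject to

$$\sum_jx_{i,j}=y_G\ \ (i\in G),\qquad\sum_{i\in G}x_{i,j}\le y_G\le1,\qquad\sum_Gy_Gs(G)\le m,\qquad u_j\in Q,$$

where coordinate $a$ of $u_j$ is $\sum_{i:s_i=a}x_{i,j}$. This LP is a relaxation, and we solve it by Lemma 5. If $y_G>0$, the values $x_{i,j}/y_G$ form a fractional matching that saturates $G$. Decompose it into matchings that saturate $G$, and multiply their weights by $y_G$. These are the plans, and (3) follows from (4).

*Group GAP.* Assume that $1/\varepsilon\ge4$ is an integer, and let $s_{\min}$ be the smallest item size. A *skeleton* $\sigma$ of $G$ consists of:

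- a set $J$ of at most $C/\varepsilon^2$ bins;
- disjoint nonempty sets $Y_j\subseteq G$ for $j\in J$, each of at most $1/\varepsilon+1$ items, that together contain all items of $G$ larger than $\frac12$;
- numbers $c_j\in\{0\}\cup\{s_{\min}(1+\varepsilon)^r:r\in\mathbb Z_{\ge0}\}$ for $j\in J$, with $s(Y_j)+c_j\le1$.

For $j\notin J$ put $Y_j=\emptyset$ and $c_j=\varepsilon^2$. There are polynomially many skeletons. An item $i\in G\setminus\bigcup_jY_j$ is *allowed* in a bin $j\in J$ if $p_{i,j}\le\varepsilon p_j(Y_j)$, and in a bin $j\notin J$ if $s_i\le\varepsilon^2$.

The LP has variables $y_\sigma$, and variables $x^\sigma_{i,j}$ for the allowed pairs. It maximizes $\sum_{\sigma,j}\big(y_\sigma p_j(Y_j)+\sum_ip_{i,j}x^\sigma_{i,j}\big)$, subject to (1) and (2) for the $y_\sigma$, and

$$\sum_jx^\sigma_{i,j}\le y_\sigma,\qquad\sum_is_ix^\sigma_{i,j}\le c_jy_\sigma,\qquad u_j\in Q.$$

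A skeleton with $j\in J$ contributes $y_\sigma$ to coordinate $s(Y_j)+c_j$ of $u_j$. A skeleton with $j\notin J$ contributes $\frac1\varepsilon\sum_is_ix^\sigma_{i,j}$ to coordinate $\varepsilon$.

We first bound the LP optimum. For each group of an optimal solution, let $J$ be the bins in which the group has load above $\varepsilon^2$. For $j\in J$, let $Y_j$ contain its $1/\varepsilon$ most profitable items in bin $j$ (all of them if there are fewer), and its item larger than $\frac12$ in that bin, if any. Obtain $c_j$ by rounding down the size of its other items in the bin. Set $y_\sigma=1$, and set $x^\sigma_{i,j}=1/(1+\varepsilon)$ for the remaining items in their optimal bins. All these pairs are allowed.

Now $u_j$ is at most a pattern plus one copy of size $\varepsilon$. Since $1/\varepsilon$ such copies form a pattern, $u_j\in(1+\varepsilon)Q$. Dividing all variables by $1+\varepsilon$ shows that the LP optimum is at least $\mathrm{OPT}/(1+\varepsilon)^2$.

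Solve the LP by Lemma 5, and decompose each $x^\sigma/y_\sigma$ by Lemma 3. In every bin $j\in J$, delete the exceptional item and add $Y_j$. The deletion costs at most $\varepsilon p_j(Y_j)$, and the bundle has size at most $s(Y_j)+c_j$. In a bin $j\notin J$ delete nothing. A nonempty bundle there has size $a\le2\varepsilon^2$, so

$$\pi(a)\le\frac{\pi(\varepsilon)}{\lfloor\varepsilon/a\rfloor}\le\frac{\pi(\varepsilon)}{1-2\varepsilon}\cdot\frac a\varepsilon .$$

Weight each resulting plan by $y_\sigma$ times its coefficient in the decomposition. By (4), condition (3) holds once all weights are multiplied by $1-2\varepsilon$. The value is then at least $(1-6\varepsilon)\mathrm{OPT}$, and rescaling $\varepsilon$ completes the proof. ∎

## 4 Rounding with Reserved Capacity

In this section and the next, $y$ is the given fractional solution multiplied by $1-\varepsilon$. Thus (2) holds with $(1-\varepsilon)m$ on the right.

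A nonempty bundle is *heavy* if its size exceeds $\frac12$, and *light* otherwise. Let $\mathcal H_j$ and $\mathcal L_j$ be the sets of plans whose bundle for bin $j$ is heavy and light, respectively. Put $h_j=\sum_{P\in\mathcal H_j}y_P$. The indicator of $(\frac12,1]$ is a price function, so $h_j\le1$. Define

$$a_{\ell,j}=1-\frac14\sum_{P\in\mathcal H_j,\ G(P)\in\{G_1,\dots,G_{\ell-1}\}}y_P\ \ge\ \frac34 .$$

Algorithm 1 builds a partial packing. All of its random choices are independent. Step 2 equalizes acceptance probabilities in the manner of Alaei [2].

> **Algorithm 1 (Select and reserve)**
>
> 1. Each group draws its plan $P$ with probability $y_P/2$, and otherwise draws nothing. A group that draws $P$ is *selected*, and offers $P_j$ to bin $j$ for all $j$.
> 2. Each bin $j$ tosses a coin for each group $G_\ell$, with success probability $1/(2a_{\ell,j})$. It packs the heavy bundle of the first group that offers one and whose coin succeeds.
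> 3. Each bin $j$ draws $P\in\mathcal H_j$ with probability $y_P/(4-h_j)$ and sets $t_j=s(P_j)$. If it draws nothing, then $t_j=0$. If the bin is still empty, it *reserves* capacity $t_j$. It then fills the other $1-t_j$ with offered light bundles, using a $(1-\varepsilon)$-approximation for knapsack.
> 4. Each bin is *cleared* with probability $\varepsilon$. A cleared bin loses its contents and reserves capacity $1$.

Let $\Pi$ be the total profit of the bundles that remain packed.

**Lemma 6.** $\mathbb E[\Pi]\ge\frac14(1-\varepsilon)^2\operatorname{val}(y)$.

The proof needs two lemmas on knapsacks. Let $R$ be a finite set of objects with sizes $s_e>0$ and profits $w_e\ge0$. Let $K(R,t)$ be the largest profit of a subset of size at most $t$. For $e\in R$, its *deletion sensitivity* is

$$\Delta_e(R,\tau)=\max_{0\le t\le\tau}\big(K(R,t)-K(R-e,t)\big).$$

The first lemma and its proof are due to Goemans and Pan.

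**Lemma 7 ([6, Lemmas 2.1 and 2.3]).** *For distinct $e,f\in R$ we have $\Delta_e(R,\tau)\le\Delta_e(R-f,\tau)$. Moreover, $\sum_{e\in R}\Delta_e(R,\tau)\le K(R,\tau)$.*

**Proof.** We have $K(R,t)=\max\{K(R-f,t),\,w_f+K(R-f,t-s_f)\}$, omitting the second term if $t<s_f$. Deleting $e$ lowers each term by at most $\Delta_e(R-f,\tau)$. This gives the first claim.

For the second, use induction on $|R|$. Choose a maximizing capacity $t_e$ for each $e$, and let $t=t_f$ be the largest. Then $\Delta_e(R,\tau)=\Delta_e(R,t)\le\Delta_e(R-f,t)$ for $e\ne f$. Hence the sum is at most $\big(K(R,t)-K(R-f,t)\big)+K(R-f,t)\le K(R,\tau)$. ∎

Fix a bin $j$. Let $R$ be the random set of light bundles offered to it, with profits $p_j(\cdot)$, and put $F(t)=\mathbb E[K(R,t)]$.

**Lemma 8.**
$$(3-h_j)F(1)+\sum_{P\in\mathcal H_j}y_PF\big(1-s(P_j)\big)\ \ge\ \sum_{P\in\mathcal L_j}y_P\,p_j(P_j).$$

**Proof.** Define
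$$\pi_R(a)=\min_{0\le t\le1-a}\big(K(R,t+a)-K(R,t)\big).$$
An interval of length $a+b$ splits into intervals of lengths $a$ and $b$, so $\pi_R$ is a price function. Taking $t=0$ gives $\pi_R(a)\le K(R,a)$. Hence $\pi=\mathbb E[\pi_R]$ is a price function with $\pi\le F$.

For $P\in\mathcal L_j$, let $e$ be a new object of size $s(P_j)$ and profit $p_j(P_j)$. Since $K(R+e,t+s_e)\ge K(R,t)+w_e$, we have $\Delta_e(R+e,1)\ge w_e-\pi_R(s_e)$. Let $R'$ be $R$ without the offer of $G(P)$. By Lemma 7, the same lower bound holds for $\Delta_e(R'+e,1)$.

The set $R'$ is independent of the draw of $G(P)$. So, conditioned on $G(P)$ drawing $P$, the expected sensitivity of its bundle is at least $p_j(P_j)-\pi(s(P_j))$. The second part of Lemma 7 gives

$$F(1)\ \ge\ \sum_{P\in\mathcal L_j}\frac{y_P}2\Big(p_j(P_j)-\pi(s(P_j))\Big).\tag{5}$$

To bound the prices in (5), put $\hat\pi(a)=\pi(a)$ for $a\le\frac12$, and $\hat\pi(a)=\pi(1)-\pi(1-a)$ for $a>\frac12$. This is again a price function. For $a,b\le\frac12$, superadditivity follows from $\hat\pi\ge\pi$. For $a>\frac12$, it follows from $\pi(b)+\pi(1-a-b)\le\pi(1-a)$. Applying (3) to $\hat\pi$ yields

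$$\sum_{P\in\mathcal L_j}y_P\,\pi(s(P_j))\ \le\ (1-h_j)\pi(1)+\sum_{P\in\mathcal H_j}y_P\,\pi\big(1-s(P_j)\big).$$

Replace $\pi$ by $F$ on the right, and substitute into (5). ∎

**Proof of Lemma 6.** Fix a bin $j$. By induction on $\ell$, the probability that Step 2 packs no bundle of $G_1,\dots,G_{\ell-1}$ is $a_{\ell,j}$. So each $P\in\mathcal H_j$ has its bundle packed with probability exactly $y_P/4$.

Let $N$ be the event that the bin is empty after Step 2. Then $\Pr[N]=1-h_j/4$. We have $N=\bigcap_GN_G$, where $N_G$ says that $G$ does not both offer a heavy bundle and win its coin. Each $N_G$ depends only on the draw and the coin of $G$. Hence the offers remain independent given $N$, and $P\in\mathcal L_j$ is drawn with conditional probability $y_P/(2\Pr[N_{G(P)}])$.

Keeping the offer of each $G$ with probability $\Pr[N_G]$ recovers the distribution of $R$. Thus, given $N$, the expected knapsack optimum at capacity $t$ is at least $F(t)$.

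Each $P\in\mathcal H_j$ determines the reservation with probability $y_P/4$. With probability $1-h_j/2$, the bin is empty after Step 2 and reserves nothing. The expected profit of Step 3 is therefore at least

$$\frac{1-\varepsilon}4\Big((4-2h_j)F(1)+\sum_{P\in\mathcal H_j}y_PF\big(1-s(P_j)\big)\Big).$$

Since $4-2h_j\ge3-h_j$, Lemma 8 bounds this below by $\frac{1-\varepsilon}4\sum_{P\in\mathcal L_j}y_Pp_j(P_j)$. Add the heavy bundles and sum over the bins. Step 4 loses another factor $1-\varepsilon$. ∎

## 5 Filling Phase

It remains to pack the other items of the selected groups. For $t>\frac12$, let $D(t)$ be the number of offered bundles of size at least $t$. Let $B(t)$ be the number of bins that, after Step 4, hold a bundle of size at least $t$ or reserve capacity at least $t$. Call a run of Algorithm 1 *good* if

- (i) the selected groups have total size at most $(\frac12-\frac\varepsilon4)m$, and
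- (ii) $B(t)\ge D(t)+\varepsilon m/8$ for every size $t$ of a heavy bundle in the list of plans.

**Lemma 9.** *If $c$ is small enough, then for every plan $P$ with $y_P>0$, the run is good with probability at least $1-\varepsilon$ conditioned on $G(P)$ drawing $P$.*

**Proof.** Let $y_G$ be the total weight of the plans of $G$. By (2), $\sum_Gy_Gs(G)^2\le\delta m^2$. Under the conditioning, the selected size has mean at most $(1-\varepsilon)m/2+\delta m$ and variance at most $\delta m^2$. By Chebyshev's inequality, (i) fails with probability $O(\delta/\varepsilon^2)$.

For (ii) we may assume that a heavy bundle exists, so $\delta m>\frac12$. Put
$$H(t)=\sum_j\ \sum_{P:\,s(P_j)\ge t}y_P\ \le\ m .$$
Without conditioning,
$$\mathbb E[D(t)]=\frac{H(t)}2,\qquad\mathbb E[B(t)]=(1-\varepsilon)\frac{H(t)}2+\varepsilon m\ \ge\ \frac{H(t)}2+\frac{\varepsilon m}2 .$$

Partition the heavy sizes into $O(1/\varepsilon)$ classes according to $\lfloor2H(t)/(\varepsilon m)\rfloor$. Let $t^-$ and $t^+$ be the smallest and largest sizes in a class. Throughout the class, $B(t)-D(t)$ is at least $Z=B(t^+)-D(t^-)$, and $\mathbb E[Z]\ge\varepsilon m/4$.

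Changing all random choices of one bin changes $Z$ by at most $1$. Changing the draw of $G$ matters only in bins where its old or new plan has a heavy bundle. A plan has at most $2s(G)$ heavy bundles, so $Z$ changes by at most $6s(G)$. Two independent draws of $G$ differ with probability at most $y_G$. The Efron–Stein inequality gives
$$\operatorname{Var}Z\ \le\ \frac m2+18\sum_Gy_Gs(G)^2\ \le\ 19\delta m^2 .$$

The same bound holds under the conditioning, which shifts the mean by at most $6\delta m$. Chebyshev's inequality and a union bound over the classes show that (ii) fails with probability $O(\delta/\varepsilon^3)$. Since $\delta=c\varepsilon^4$, the lemma follows. ∎

**Proof of Theorem 2.** If the run is not good, return the empty solution. Otherwise complete the packing in three stages. Call an item *tiny* if its size is at most $\varepsilon/2$. A group has at most $2\delta m/\varepsilon\le\varepsilon m/4$ items that are not tiny.

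In AGAP, an item entering a bin in Stage 1 or 2 evicts the item of its own group there, if there is one. In Group GAP nothing is evicted.

1. Process the unpacked heavy bundles of the selected groups in nonincreasing order of size. Put a bundle of size $t$ into a uniformly random unused reservation of capacity at least $t$. Bundles packed by Algorithm 1 are counted in both $B(t)$ and $D(t)$, so by (ii) there are at least $\varepsilon m/8$ choices. After this stage, every unpacked item has size at most $\frac12$.

2. Put each unpacked item that is not tiny into a uniformly random bin that has load at most $\frac12$ and holds no non-tiny item of its group. By (i), at least $\varepsilon m/2$ bins have load at most $\frac12$. Hence there are at least $\varepsilon m/4$ choices. Only tiny items are evicted in this stage.

3. Put each unpacked tiny item into any bin that can feasibly take it. By (i), fewer than $\frac m2$ bins have load above $1-\frac\varepsilon2$. In AGAP, fewer than $\frac m2$ bins hold another item of its group. So a suitable bin exists.

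All selected groups are now fully packed. Fix a good run, and an item of $G$ that Algorithm 1 left in bin $j$. It is evicted only if a non-tiny item of $G$ is sent to $j$. Each such item is sent at most once, so this has probability at most $\frac{2\delta m}\varepsilon\cdot\frac8{\varepsilon m}\le\varepsilon$.

Finally, $\Pi$ is at most the total profit of the drawn plans. By Lemma 9,
$$\mathbb E[\Pi\cdot\mathbf 1_{\text{not good}}]\ \le\ \sum_P\frac{y_P}2\,p(P)\,\varepsilon\ =\ \frac\varepsilon2\operatorname{val}(y).$$
By Lemma 6, the output has expected profit at least $(1-\varepsilon)\big(\frac14(1-\varepsilon)^2-\frac\varepsilon2\big)\operatorname{val}(y)$. Accounting for the initial scaling gives the factor $\frac14-2\varepsilon$. ∎

## 6 Hardness of Approximation

Consider a regular, possibly weighted, graph on a set $V$ of $n$ vertices. Let $e(X,Y)$ be the probability that a random directed edge goes from $X$ to $Y$.

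**Small-Set Expansion Hypothesis (SSEH) [12].** For every $\eta>0$ there is $\mu>0$ such that it is NP-hard to distinguish the following cases.

- YES: some $S\subseteq V$ with $|S|=\mu n$ has $e(S,S)\ge(1-\eta)\mu$.
- NO: every $S\subseteq V$ with $|S|=\mu n$ has $e(S,S)\le\eta\mu$.

**Theorem 10.** *Assume SSEH and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. For every $\varepsilon>0$, neither Group GAP nor AGAP has a randomized polynomial-time $(\frac14+\varepsilon)$-approximation. This holds even if each group has size at most $2$ and $O_\varepsilon(1)$ items, and $m$ exceeds any given constant.*

We may assume that $n$ is large. In the NO case, for every $k\ge1$,

$$|X|\le k\mu n\quad\Longrightarrow\quad e(X,X)\le2k^2\eta\mu.\tag{6}$$

This is clear if $|X|\le\mu n$. Otherwise, a random $\mu n$-subset of $X$ contains any given edge of $X$ with probability at least $1/(2k^2)$. Taking $X=V$ and $k=1/\mu$ shows that large NO instances exist only if $\mu\le2\eta$, so we assume this inequality.

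Fix $0<\gamma\le\frac18$. Set $\eta=\gamma^7/2$ and $r=\lceil\gamma/\mu\rceil\ge2$. For $v\in V$, define a distribution $\mathcal D_v$ on $V^r$ as follows. One uniformly chosen coordinate is a random neighbor of $v$, and the other coordinates are independent and uniform.

**Lemma 11.** *In the NO case, let $T\subseteq V^r$ have density $t$. Let $f:V\to[0,1]$ satisfy $\sum_vf(v)\le2\mu n$. Then*
$$\sum_vf(v)\mathcal D_v(T)\ \le\ (t+\gamma)\sum_vf(v)+\gamma\mu n .$$

**Proof.** For a uniform tuple $x$, let $g_i(u)=\Pr[x\in T\mid x_i=u]$ and $g=\frac1r\sum_ig_i$. The functions $g_i(x_i)-t$ are projections of $\mathbf 1_T-t$ onto mutually orthogonal subspaces. Hence $\sum_i\operatorname{Var}g_i\le\frac14$, and by convexity $\operatorname{Var}g\le\frac1{4r}$. So the set $W=\{u:g(u)>t+\gamma\}$ has at most $\mu n/(4\gamma^3)$ vertices.

Let $q(v)$ be the probability that a random neighbor of $v$ lies in $W$. Since $\mathcal D_v(T)$ is the mean of $g$ over such a neighbor, $\mathcal D_v(T)\le t+\gamma+q(v)$. Let $S$ consist of the $2\mu n$ vertices with the largest $q(v)$. Then $|S\cup W|\le\gamma^{-3}\mu n$, and (6) gives
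$$\sum_vf(v)q(v)\ \le\ n\,e(S,W)\ \le\ 2\gamma^{-6}\eta\mu n\ =\ \gamma\mu n.\qquad∎$$

**Proof of Theorem 10.** The bins are the $m=n^r$ tuples in $V^r$. Put
$$\ell=\Big\lfloor\frac{(1-2\gamma)m}{\mu n}\Big\rfloor,\qquad b=\Big\lceil\frac1{\gamma^2\mu}\Big\rceil .$$
For each $v\in V$ create $\ell$ groups. Each has one *blocker*, of size $1$ and profit $0$, and $b$ *small* items of size $1/(b\ell n)$. Each small item independently draws a *target* bin from $\mathcal D_v$. Its profit is $1$ in the target and $0$ elsewhere. All the small items together fit into one bin.

*YES case.* Select the $\ell\mu n\le(1-2\gamma)m$ groups of the vertices in $S$. Let $T$ be the set of tuples with a coordinate in $S$. Since $|T|\le r\mu m\le2\gamma m$, the blockers fit outside $T$.

A selected small item has its target in $T$ with average probability at least $1-\eta$. It shares its target with another item of its group with probability at most $b/n^{r-1}$. Put the items with unshared targets in $T$ into their targets. Put the other small items into bins of $T$, using distinct bins within each group. This is possible because $|T|\ge b$.

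This solution is feasible for both problems. The profits of the groups are independent and at most $b$, so with probability $1-o(1)$ the total is at least $(1-3\gamma)bm$.

*NO case.* A solution to either problem selects a family $\mathcal A$ of $am$ groups, with $a\le1$. The bins without its blockers form a set $T$ of density $1-a$. Its profit is at most the number $X(\mathcal A,T)$ of small items of $\mathcal A$ with targets in $T$.

Fix such a pair $(\mathcal A,T)$ before the targets are drawn. Let $f(v)$ be the fraction of the groups of $v$ that lie in $\mathcal A$. Then $\sum_vf(v)=am/\ell\le2\mu n$. By Lemma 11,
$$\mathbb E[X(\mathcal A,T)]=b\ell\sum_vf(v)\mathcal D_v(T)\ \le\ \big(a(1-a+\gamma)+\gamma\big)bm\ \le\ \big(\tfrac14+2\gamma\big)bm .$$

The variable is a sum of at most $bm$ independent indicators. By Hoeffding's inequality, it exceeds its mean by $\gamma bm$ with probability at most $e^{-2\gamma^2bm}\le e^{-2m/\mu}$. There are at most $2^{\ell n+m}\le2^{2m/\mu}$ pairs. So with probability $1-o(1)$, every solution has profit at most $(\frac14+3\gamma)bm$.

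For small enough $\gamma$, constantly many runs of a $(\frac14+\varepsilon)$-approximation would distinguish the two cases with bounded error. ∎

## 7 Large Groups

### 7.1 Group GAP

For a set $S$ of items, let $\phi(S)$ be the largest profit of a fractional assignment of $S$ to the bins. We use the following results of [10], where $S$ is a union of groups and all algorithms run in polynomial time.

- **(F1)** The function $\phi$ is monotone and submodular.
- **(F2)** If $s(S)\le m$, one can assign all of $S$ with profit at least $\phi(S)$, so that each bin has load at most $1$ after deleting one item.
- **(F3)** If $s(S)\le\frac m2$, one can feasibly pack all of $S$ with profit at least $\phi(S)/2$.
- **(F4)** Group GAP with group sizes at most $\frac m2$ has a $\frac16$-approximation.

We also use Sviridenko's $(1-e^{-1})$-approximation for monotone submodular maximization under a knapsack constraint [14].

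**Theorem 12.** *Group GAP with group sizes at most $\frac{2m}3$ has a deterministic $0.109$-approximation. Hence, by [3] and assuming $\mathsf P\neq\mathsf{NP}$, group sizes up to $\delta m$ allow a constant ratio if and only if $\delta\le\frac23$.*

The new ingredient handles a single large group.

**Lemma 13.** *Given a group $G$ with $s(G)\le\frac{2m}3$, one can in polynomial time either decide that $G$ cannot be packed, or pack it with profit at least $\phi(G)/6$.*

**Proof.** We pack $G$ into $m$ unlabeled unit *containers*, and match the containers to the bins at the end. A container holds at most two items larger than $\frac13$. A maximum matching computation therefore either packs all such items or shows that $G$ cannot be packed.

Let $(U_1,\dots,U_m)$ be the assignment of $G$ given by (F2). Divide each $U_j$ into *pieces*: start from singletons, and merge two pieces whenever their total size is at most $\frac13$. At the end, any two pieces of $U_j$ have total size above $\frac13$. So $U_j$ has at most one *thin* piece, meaning one of size at most $\frac16$. It also has at most six pieces, since six pieces avoiding its exceptional item would have total size above $1$.

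The pieces larger than $\frac13$ are single items and are already in containers. Insert the other pieces in nonincreasing order of size, each into a container that has room and holds at most five pieces. Suppose this fails for a piece of size $a\le\frac13$. At that moment the packed size is less than $\frac{2m}3$.

*Case 1: $a>\frac16$.* No container can hold six pieces yet. So all loads exceed $\frac23$, a contradiction.

*Case 2: $a\le\frac16$.* Every container has load above $\frac56$ or holds six pieces. In either case, its load plus $\frac16$ times its number of thin pieces is at least $\frac56$. But the sum of these quantities over the containers is less than $\frac{2m}3+\frac m6$, a contradiction.

Now form a bipartite multigraph on the containers and the bins. Each piece $X\subseteq U_j$ gives an edge of weight $p_j(X)$ from its container to bin $j$. All degrees are at most $6$, so by König's theorem the edges split into six matchings. One of them has weight at least $\phi(G)/6$. Extend it to a bijection between containers and bins. ∎

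**Proof of Theorem 12.** Return the best of the following solutions, and let ALG be its profit.

1. Apply (F4) to the groups of size at most $\frac m2$.
2. Apply Lemma 13 to each larger group.
3. Use (F1) and [14] to maximize $\phi$ over unions of groups of total size at most $\frac m2$, and apply (F3).

If an optimal solution has no group larger than $\frac m2$, then $\mathrm{OPT}\le6\,\mathrm{ALG}$. Otherwise it has exactly one such group $G$, and its other items form a set $S$ with $s(S)<\frac m2$. Then
$$\mathrm{OPT}\ \le\ \phi(G)+\phi(S)\ \le\ \Big(6+\frac{2e}{e-1}\Big)\mathrm{ALG}\ \le\ 9.17\,\mathrm{ALG}.\qquad∎$$

### 7.2 AGAP

**Theorem 14.** *AGAP with groups of at most $\frac m2$ items, and arbitrary group sizes, has a randomized $\frac19$-approximation.*

We again treat the large groups separately.

**Lemma 15.** *Fix $k$ and $\varepsilon$, and let $m$ be large. Suppose we are given at most $k$ groups of an optimal solution, with total size at most $0.49m$ and profit $W$ in that solution. In randomized polynomial time we can find a solution of expected profit at least $(1-e^{-1}-\varepsilon)W-\varepsilon\,\mathrm{OPT}$.*

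**Proof.** There are polynomially many feasible contents of a bin. Solve the configuration LP that covers each given item exactly once, and let each bin draw a configuration independently. Keep each drawn item in the most profitable bin that drew it. By [5], the expected profit is at least $(1-e^{-1})W$.

The number of drawn copies of the $t$ largest items of a group is a sum of $m$ independent indicators with mean $t$. Apply Chebyshev's inequality at the multiples of $\lceil m^{3/4}\rceil$. With probability $1-o(1)$, this number is at least $t-O(m^{3/4})$ for all groups and all $t$. Then all but $o(m)$ of the undrawn items can replace unused copies of items of their own group that are at least as large.

Clear each bin with probability $\varepsilon$, and let $m'$ be the number of cleared bins. With probability $1-o(1)$, the unpacked items now have total size at most $(0.49+o(1))m'$, and each group has at most $d=(\frac12+o(1))m'$ of them. Pack them greedily into the cleared bins in nonincreasing order of size.

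If an item of size $a>\frac12$ failed, every cleared bin would have load above $\frac12$. If an item of size $a\le\frac12$ failed, the total load would be at least $da+(m'-d)(1-a)\ge(\frac12-o(1))m'$. Both are impossible.

Return the empty solution if one of the high-probability events fails. A partial placement of one group extends to a feasible solution, so the profit of the kept items never exceeds $k\cdot\mathrm{OPT}$. Failures thus cost $o(\mathrm{OPT})$. ∎

**Proof of Theorem 14.** For bounded $m$, use the approximation scheme of [1]. Otherwise apply Theorem 4(b), with a small $\varepsilon$, to the groups of size at most $\delta m$. In addition, pack each single group optimally by bipartite matching. Finally, run the algorithm of Lemma 15 on every family of at most $1/\delta$ groups with total size at most $0.49m$, skipping those whose LP is infeasible. Return the best solution.

An optimal solution has at most $1/\delta$ groups larger than $\delta m$. Divide them into families by first-fit decreasing with capacity $0.49m$, leaving each oversized group alone.

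Suppose a group of size $a$ opens a fourth family. Then $3(0.49m-a)+a<m$, so $a>0.235m$. In this case we take instead the three largest groups singly, and the rest, of total size below $0.295m$, as one family. In both cases,
$$\mathrm{OPT}\ \le\ \Big(4+\max\Big\{\frac{3e}{e-1},\ 3+\frac e{e-1}\Big\}+O(\varepsilon)\Big)\,\mathbb E[\mathrm{ALG}],$$
and the factor is below $9$. ∎

## 8 Discussion and Future Work

We have not found the optimal ratio for large groups. For Group GAP with sizes up to $\frac m2$, the published lower bound remains $\frac16$, and Theorem 10 lowers the upper bound from $\frac12$ to $\frac14$ under SSEH.

Theorem 2 already covers all Group GAP instances with sizes at most $\delta m$. The obstacle is Theorem 1, because choosing the plan of one unbounded group contains an instance of GAP. A rounding that tolerates approximately optimal plans might extend the ratio $\frac14$ to these instances.

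It would also be interesting to prove Theorem 10 assuming only $\mathsf P\ne\mathsf{NP}$.

## A Appendix: A Fixed Number of Bins

**Lemma 16.** *For fixed $m$, Group GAP with group sizes at most $\frac{2m}3$ has a polynomial-time $\frac14$-approximation.*

**Proof.** Split the groups of an optimal solution into two families of size at most $\frac{2m}3$ each. To do so, take a group of size at least $\frac m3$ as one family. If there is none, collect groups until their size reaches $\frac m3$ or they run out. One of the two families, $\mathcal O$, has profit at least $\mathrm{OPT}/2$. If it has at most $20m$ items, enumeration finds it.

Otherwise guess, together with their bins, the $20m$ most profitable items of $\mathcal O$ and its at most $2m$ items larger than $\frac13$. Call this set $Y$, and commit to the groups that meet $Y$. Discard all other groups with an item larger than $\frac13$. Let $\theta\le\mathrm{OPT}/(20m)$ be the least profit among the $20m$ most profitable items. For items outside $Y$, replace every profit above $\theta$ by $0$. The profit of $\mathcal O$ does not change.

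For $S$ disjoint from $Y$, let $\phi'(S)$ be the best fractional profit of $S$ in the capacity left by $Y$. This function is monotone and submodular. To see this, give each $i\in Y$ profit $\Lambda s_i$ in its guessed bin and $0$ elsewhere. For large $\Lambda$ we have $\phi(S\cup Y)=\Lambda s(Y)+\phi'(S)$, so (F1) applies.

Use [14] to add groups so as to maximize $\phi'$, keeping the total size of all chosen groups at most $\frac{2m}3$. Take the best assignment given by Lemma 3, and delete the exceptional item in each bin. This costs at most $m\theta$.

Every unpacked item of a chosen group has size at most $\frac13$, and some bin always has load at most $\frac23$. So the packing can be completed greedily. Among all guesses that produce a feasible solution, return the best. Its profit is at least
$$\Big(\frac{1-e^{-1}}2-\frac1{20}\Big)\mathrm{OPT}\ \ge\ \frac{\mathrm{OPT}}4.\qquad∎$$
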